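# THE CONDITIONAL SET-INDEXED EMPIRICAL PROCESS WITHOUT ERGODICITY: AN INVARIANCE PRINCIPLE AT ALMOST EVERY POINT

Claude

*Autonomous unpublished manuscript*

### Abstract

We ask at how many points the invariance principle for the conditional set-indexed empirical process of functional data can fail when ergodicity is removed and nothing replaces it. Under a conditional small ball hypothesis, the self-normalized process converges to a Brownian bridge outside a small exceptional set, which has Hausdorff dimension zero for polynomial bandwidths. No stationarity, mixing, Markov property or convergence of the local sample size is assumed. For a doubling small ball function $\phi$, validity in measure for all such models is equivalent to $\phi(h_n)\log\log n\to0$, and validity almost everywhere is equivalent to $\sum\phi(h_n)/n<\infty$. Ergodicity without the small ball hypothesis allows failure at every point.

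*Key words and phrases:* Conditional empirical process, functional data, nonstationarity, small ball probability, exceptional set, relative entropy.

## 1. Introduction

Conditional empirical processes were studied by Stute [19] for independent data and, with classes of sets as indices, by Polonik and Yao [14] under strong mixing. Laib and Louani [13] developed a martingale approach to kernel regression with ergodic functional covariates. Souddi, Madani and Bouzebda [18] applied it to the set-indexed process, and [2] treats missing responses.

The model of [13, 18] has three ingredients:

1. The response depends on the past only through the current covariate.
2. Given the past, the covariate falls within distance $u$ of a point $x$ with probability close to $\phi(u)f_{i,1}(x)$.
3. The averages $n^{-1}\sum_{i\le n}f_{i,1}(x)$ converge to a constant.

Ergodicity serves to supply the third ingredient. It is a stability condition of the kind introduced by Lai and Wei [12], which remains a standard hypothesis for adaptively collected data; see [16] for a recent form. At a prescribed point it cannot simply be omitted, since covariates that react to past responses can imitate optional stopping.

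Gaussian limits for nonstationary covariates are known for particular dynamics. These include null recurrent Markov chains [10], integrated and mildly integrated regressors [22, 6], and locally stationary functional series [11]. The general martingale theorem of Wang [21] requires the normalized conditional variance to converge in law to a functional of an auxiliary Brownian motion. Delattre and Gaïffas [4] make no assumption on the dynamics, and obtain deviation bounds rather than a limit law.

These works fix a point and restrict the dynamics. We leave the dynamics free and count the points at which the limit theorem fails, a question that we have not found in the literature. Roughly speaking, failure is confined to $O(\log\log n)$ balls at sample size $n$, and to $O(\log n)$ balls over all sample sizes between $n$ and $n^2$. The resulting bandwidth conditions are necessary as well as sufficient.

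The reason is that the second ingredient lets one slowly growing integer describe the local sample sizes at many points at once. That integer cannot be informative about the responses in many disjoint balls. The idea of bounding selection effects by information is due to Russo and Zou [15]; see [17] for adaptive sampling. The entropy computation in Lemma 2 is a discrete form of one used in the initial enlargement of filtrations [23].

Section 2 gives the notation and hypotheses. Section 3 states the results, and Section 3.1 treats data-driven bandwidths. Section 4 concerns the conditional independence test, and Section 5 concludes. The proofs are in Section 6 and two examples are in Section 7.

## 2. The Self-Normalized Conditional Empirical Process

Let $(\mathcal E,d_{\mathcal E})$ be a separable semi-metric space: the triangle inequality holds, but distinct points may be at distance zero. Closed balls are denoted by $B(x,u)$. Let $(X_i,Y_i)_{i\ge1}$ take values in $\mathcal E\times\mathbb R^d$ and be adapted to a filtration $(\mathcal F_i)_{i\ge0}$. Put $\mathfrak G_{i-1}=\mathcal F_{i-1}\vee\sigma(X_i)$. Let $\mathbb G(\cdot\mid x)$ be a Markov kernel from $\mathcal E$ to $\mathbb R^d$, and $\mathcal C$ a class of Borel subsets of $\mathbb R^d$.

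The bandwidth $h_n=h_n(x)>0$ is deterministic and may depend on $x$. Set

$$\Delta_i=K\Big(\frac{d_{\mathcal E}(x,X_i)}{h_n}\Big),\qquad V_n(x)=\sum_{i=1}^n\Delta_i^2,\qquad \mathbb G_n(C,x)=\frac{\sum_{i\le n}\Delta_i\mathbb 1_{\{Y_i\in C\}}}{\sum_{i\le n}\Delta_i},$$

with $0/0=0$. We study the process

$$\nu_n(C,x)=\frac{\sum_{i\le n}\Delta_i}{\sqrt{V_n(x)}}\big(\mathbb G_n(C,x)-\mathbb G(C\mid x)\big),\qquad C\in\mathcal C.\tag{1}$$

Integration by parts shows that the random factor in (1) equals the factor $\mathfrak C_{1,n}(n\mathcal F_{x,n}(h_n)/\mathfrak C_{2,n})^{1/2}$ of [18, Corollary 3.1]. The statistic is therefore the one already used for ergodic data.

### 2.1. Assumptions and notation

Fix a nonincreasing sequence $b_n\to0$, and define

$$\Lambda_n(x,u)=\sum_{i=1}^n\mathbb P\big(d_{\mathcal E}(x,X_i)\le u\mid\mathcal F_{i-1}\big),$$

$$\omega_x(u)=\sup_{z\in B(x,u)}\ \sup_{C,C'\in\mathcal C}\big|\mathbb G(C\cap C'\mid z)-\mathbb G(C\cap C'\mid x)\big|.$$

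Let $\mathcal N(t,\mathcal C,P)$ be the least size of a subclass of $\mathcal C$ that contains, for each $C\in\mathcal C$, sets $C^-\subset C\subset C^+$ with $P(C^+\setminus C^-)\le t$. The first three hypotheses concern a point $x$.

**(A1)** There are a positive nondecreasing function $\phi_x$ on $(0,\infty)$ and random variables $T_n(x)\ge0$ such that, for every $\eta>0$,

$$\lim_{r\downarrow0}\liminf_{n\to\infty}\mathbb P\Big(e^{-\eta}\le\frac{\Lambda_n(x,u)}{\phi_x(u)T_n(x)}\le e^{\eta}\ \text{ for all }0<u\le r\Big)=1.$$

**(A2)** We have $h_n\le b_n$ for large $n$. In probability,

$$T_n(x)\phi_x(h_n)\to\infty\quad\text{and}\quad T_n(x)\phi_x(h_n)\,\omega_x(h_n)^2\to0.$$

**(A3)** For some $A>0$ and $\gamma\in(0,1)$, we have $\log\mathcal N(t,\mathcal C,\mathbb G(\cdot\mid x))\le At^{-\gamma}$ for $0<t\le1$.

The next two hypotheses are in force throughout.

**(A4)** The conditional law of $Y_i$ given $\mathfrak G_{i-1}$ is $\mathbb G(\cdot\mid X_i)$.

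**(A5)** The kernel $K$ is continuous and nonincreasing on $[0,1]$, vanishes on $(1,\infty)$, and satisfies $K(0)=1$ and $K(1)>0$.

Let $S$ be the set of points at which (A1)–(A3) hold. No uniformity in $x$ is required.

Under (A3) there is a tight centred Gaussian element $\mathbb B_x$ of $\ell^\infty(\mathcal C)$ with covariance $\mathbb G(C\cap C'\mid x)-\mathbb G(C\mid x)\mathbb G(C'\mid x)$; see [5]. Put

$$D_n(x)=\sup_g\big|\mathbb E^*g(\nu_n(\cdot,x))-\mathbb Eg(\mathbb B_x)\big|.$$

Here $\mathbb E^*$ is outer expectation and $g$ ranges over the 1-Lipschitz maps from $\ell^\infty(\mathcal C)$ to $[0,1]$. The weak convergence $\nu_n(\cdot,x)\rightsquigarrow\mathbb B_x$ is equivalent to $D_n(x)\to0$ [20, Section 1.12]. The *exceptional set* is

$$\mathcal X=\{x\in S: D_n(x)\not\to0\}.$$

### 2.2. Comments on the assumptions

In [13, 18] the conditional small ball probability is written as $\phi(u)f_{i,1}(x)+g_{i,x}(u)$. With $T_n(x)=\sum_{i\le n}f_{i,1}(x)$, condition (A1) says that the accumulated remainder is negligible, uniformly over small radii. It follows by dominated convergence if the $g_{i,x}$ are identically distributed, $g_{i,x}(u)/\phi(u)$ is bounded by a constant and tends to zero as $u\to0$, and $T_n(x)/n$ stays away from zero. In general, however, $T_n(x)$ may oscillate, and even its order of magnitude may be random.

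Condition (A2) consists of the usual variance and bias requirements. Intersections appear in $\omega_x$ because they determine the covariance. Condition (A3) is the entropy with inclusion condition of [14, 18] in the Donsker range. Condition (A4) is the martingale hypothesis of [18], stated for all Borel sets. It allows $X_i$ to depend on all earlier responses.

## 3. Main results

**Theorem 1 (Number of failures).** *For every $\varepsilon>0$ there are sets $S_1\subset S_2\subset\cdots$ with union $S$, and constants $c_k$, such that for each $k$ and all sufficiently large $n$:*

*(i) the set $\{x\in S_k:D_n(x)>\varepsilon\}$ is covered by at most $c_k\log\log n$ balls of radius $2b_n$;*

*(ii) the set $\{x\in S_k:\max_{n\le m\le n^2}D_m(x)>\varepsilon\}$ is covered by at most $c_k\log n$ such balls.*

For a Borel probability measure $\pi$ on $\mathcal E$, write $\bar\pi(u)=\sup_z\pi(B(z,u))$. The measure $\pi$ need not be related to the covariates.

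**Theorem 2 (Invariance principle).**

*(i) If $\bar\pi(2b_n)\log\log n\to0$, then $D_n\to0$ in $\pi$-measure on $S$. That is, $\pi(E_n)\to0$ for every $\varepsilon>0$ and all Borel sets $E_n\subset\{x\in S:D_n(x)>\varepsilon\}$.*

*(ii) If $\sum_n\bar\pi(2b_n)/n<\infty$, then $\nu_n(\cdot,x)\rightsquigarrow\mathbb B_x$ for $\pi$-almost every $x\in S$.*

*(iii) The Hausdorff dimension of $\mathcal X$ is at most $\inf\{s>0:\sum_n b_n^s/n<\infty\}$. In particular, it is zero if $b_n=O(n^{-a})$ for some $a>0$.*

**Remark 1.** Let $x\in S\setminus\mathcal X$ and $0<\mathbb G(C\mid x)<1$. With $z_{1-\alpha/2}$ the normal quantile, the interval

$$\mathbb G_n(C,x)\pm z_{1-\alpha/2}\,\frac{\sqrt{V_n(x)\,\mathbb G_n(C,x)(1-\mathbb G_n(C,x))}}{\sum_{i\le n}\Delta_i}$$

has asymptotic coverage $1-\alpha$, with no correction for the dynamics.

We now show that the bandwidth conditions are exact. Let $\mu$ be a probability measure carried by a Borel set $\mathcal E_0$, and suppose that some point $\partial\in\mathcal E$ lies at positive distance from $\mathcal E_0$. Suppose also that, for some $c\ge1$ and some positive nondecreasing $\phi$ with $\phi(0+)=0$,

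$$c^{-1}\phi(u)\le\mu(B(x,u))\le c\,\phi(u),\qquad\phi(2u)\le c\,\phi(u)\qquad(x\in\mathcal E_0,\ u>0).\tag{2}$$

Then $\bar\mu(2u)\asymp\phi(u)$. In the next two theorems the $Y_i$ are independent symmetric signs, $\mathbb G(\cdot\mid x)$ is their common law, and $\mathcal C=\{\{1\}\}$.

**Theorem 3 (Sharpness).** *Assume (2), $h_n=b_n$ and $n\phi(h_n)\to\infty$. In each case below there is a model with $S\supset\mathcal E_0$ and the stated property.*

*(i) If $\phi(h_n)\log\log n\not\to0$, then $\limsup_n\inf_{x\in\mathcal E_0}D_n(x)>0$.*

*(ii) If $\sum_n\phi(h_n)/n=\infty$, then $\mu$-almost every point is exceptional.*

*(iii) With no further condition on $h_n$, the set $\mathcal X$ contains a dense $G_\delta$ subset of $\mathcal E_0$.*

**Remark 2.** Consider the three small ball regimes listed in [18].

1. For $\phi(h)=Ch^v$ and polynomial bandwidths, $\mathcal X$ has dimension zero.
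2. For $\phi(h)=Ch^v\exp(-Ch^{-p})$ and $h_n\asymp(\log n)^{-1/p}$, it has dimension at most $p$.
3. For $\phi(h)\asymp1/|\log h|$ near zero in (2) and $h_n=n^{-a}$, the invariance principle holds in $\mu$-measure, yet it can fail at $\mu$-almost every point.

Finally, ergodicity cannot replace (A1).

**Theorem 4.** *Let $K=\mathbb 1_{[0,1]}$. There are a compact metric space $\mathcal E$, a stationary ergodic sequence satisfying (A4), and bandwidths $h_n\downarrow0$ such that, for every $x\in\mathcal E$, we have $V_n(x)\to\infty$ in probability and $D_n(x)\not\to0$.*

### 3.1. Selection of the bandwidth

Section 3.1 of [18] proposes a cross-validated bandwidth. Our method covers any global selection rule on a grid, without requiring the selected value to stabilize.

**Theorem 5.** *Let $H_n\subset[a_n,b_n]$ be a finite deterministic set, with $a_n>0$. Let $\hat h_n\in H_n$ be $\mathcal F_n$-measurable and the same for all $x$. Use $\hat h_n$ in (1), and replace (A2) by the convergences in probability*

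$$\frac{T_n(x)\phi_x(a_n)}{\log(2|H_n|)}\to\infty,\qquad T_n(x)\phi_x(\hat h_n)\,\omega_x(\hat h_n)^2\to0.$$

*Then Theorems 1(i) and 2(i) hold with $\log\log n+\log|H_n|$ in place of $\log\log n$.*

## 4. Testing the Conditional Independence

Let $d=2$, let $\mathcal C$ consist of the quadrants $C_{s,t}=(-\infty,s]\times(-\infty,t]$ with $s,t\in[-\infty,\infty]$, and suppose that $\mathbb G(\cdot\mid x)$ has continuous marginals. Then (A3) holds. The self-normalized version of the statistic $S_{2,n}$ of [18] is

$$\mathcal T_n(x)=\frac{\sum_{i\le n}\Delta_i}{\sqrt{V_n(x)}}\ \sup_{s,t}\big|\mathbb G_n(C_{s,t},x)-\mathbb G_n(C_{s,\infty},x)\,\mathbb G_n(C_{\infty,t},x)\big|.$$

**Corollary 4.1.** *If $x\in S\setminus\mathcal X$ and $\mathbb G(\cdot\mid x)$ is a product measure, then $\mathcal T_n(x)$ converges in law to $\sup_{[0,1]^2}|\mathbb W|$. Here $\mathbb W$ is the centred Gaussian process with covariance $(s\wedge s'-ss')(t\wedge t'-tt')$.*

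The critical values are thus those of the classical test of Blum, Kiefer and Rosenblatt [1].

## 5. Concluding Remarks

At almost every point, the conditional small ball hypothesis suffices for the Gaussian limit, while ergodicity is neither necessary nor sufficient. Our results do not certify a prescribed point, and by Theorem 3(iii) no result under these hypotheses can. We have proved sharpness only for doubling small ball functions. We do not know whether the dimension bound $p$ in Remark 2 is attained.

## 6. Appendix

We begin with a uniform form of the standard martingale invariance principle. Fix a law $P$ satisfying the entropy bound in (A3), and let $\mathbb B$ be its Brownian bridge.

An *$\omega$-array* is a finite sequence $(a_i,Y_i)$, with a filtration $(\mathcal H_i)$, such that:

- $a_i\in\{0\}\cup[K(1),1]$ is $\mathcal H_{i-1}$-measurable and $Y_i$ is $\mathcal H_i$-measurable;
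- on $\{a_i>0\}$, the conditional law $Q_i$ of $Y_i$ given $\mathcal H_{i-1}$ satisfies $|Q_i(C\cap C')-P(C\cap C')|\le\omega$ for all $C,C'\in\mathcal C$.

Put $V=\sum a_i^2$ and $\nu(C)=V^{-1/2}\sum a_i(\mathbb 1_{\{Y_i\in C\}}-P(C))$.

**Lemma 1.** *For every $\varepsilon>0$ there is a rational $\delta\in(0,1)$ with the following property. For every $\omega$-array and every number $v\ge\delta^{-2}$ with $v\omega^2\le\delta$,*

$$\sup_g|\mathbb E^*g(\nu)-\mathbb Eg(\mathbb B)|\le\varepsilon+\mathbb P(|\log(V/v)|>\delta).$$

**Proof.** Replace $a_i$ by zero whenever $\sum_{l\le i}a_l^2>e^\delta v$. Then append $\lceil v\rceil$ independent observations with law $P$. Give them weight one while the running sum of squared weights is below $e^{-\delta}v$, and weight zero afterwards. The new array always satisfies $|\log(V/v)|\le\delta$, and $\nu$ is unchanged on the event where the old array did.

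Arguing by contradiction, it therefore suffices to prove $\nu\rightsquigarrow\mathbb B$ along any sequence of arrays with $v\to\infty$, $v\omega^2\to0$ and $V/v\to1$ uniformly. Set

$$M(C)=v^{-1/2}\sum a_i\big(\mathbb 1_{\{Y_i\in C\}}-Q_i(C)\big).$$

Since $\sum a_i\le V/K(1)$, we have $\sup_C|(V/v)^{1/2}\nu(C)-M(C)|=O(\omega\sqrt v)\to0$. The increments of $M(C)$ are bounded by $v^{-1/2}$, and the predictable covariations converge to the covariance of $\mathbb B$. The martingale central limit theorem [9, Corollary 3.1], in the case of a constant limiting variance, gives convergence of the finite-dimensional laws.

For tightness, choose brackets $C_k^-\subset C\subset C_k^+$ of $P$-size at most $2^{-k}$ from a subclass with at most $\exp(A2^{\gamma k})$ members. These are nested members of $\mathcal C$, so

$$Q_i(C_k^+\setminus C_k^-)\le2^{-k}+2\omega\quad\text{on }\{a_i>0\}.\tag{3}$$

There are at most $\exp(2A2^{\gamma k})$ differences $M(C_k^\pm)-M(C_{k-1}^-)$. Each has increments bounded by $2v^{-1/2}$ and, by (3), predictable variation $O(2^{-k}+\omega)$.

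By Freedman's inequality [8], a martingale with increments bounded by $b$ and predictable variation at most $s^2$ exceeds $\sqrt{2s^2t}+bt$ in absolute value with probability at most $2e^{-t}$. Take $t=(2A+1)2^{\gamma k}$. Outside an event of probability $2\sum_{k>k_0}\exp(-2^{\gamma k})$, all differences at all levels $k>k_0$ are

$$O\Big(\sqrt{(2^{-k}+\omega)2^{\gamma k}}+2^{\gamma k}v^{-1/2}\Big).$$

Choose $L$ with $2^L\asymp v^{1/(1+\gamma)}$. Then $2^{-L}\sqrt v$, $2^{\gamma L}v^{-1/2}$ and $\omega2^{\gamma L}$ all tend to zero. By (3), uniformly in $C$,

$$M(C_L^-)-o(1)\le M(C)\le M(C_L^+)+o(1).$$

Summing over $k_0<k\le L$ gives, outside the same event,

$$\sup_C|M(C)-M(C_{k_0}^-)|\le O(2^{-(1-\gamma)k_0/2})+o(1).$$

This is the finite partition criterion for asymptotic tightness, and weak convergence follows [20, Theorems 1.5.4 and 1.5.6]. □

The next lemma allows a random label to be treated as if it had been chosen in advance. Let $J$ be $\mathcal F_m$-measurable with values in a finite set $\mathcal J$, and let $\varepsilon\in(0,1)$. Let $\bar{\mathbb P}$ be the probability on $\Omega\times\mathcal J$ whose density with respect to the product of $\mathbb P$ and counting measure is

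$$w(j)=(1-\varepsilon)\mathbb 1_{\{J=j\}}+\varepsilon/|\mathcal J|.$$

Its first marginal is $\mathbb P$, and its second coordinate differs from $J$ with probability at most $\varepsilon$. We write $\mathrm{KL}$ for relative entropy.

**Lemma 2.** *To each Borel set $B\subset\mathcal E$ one can associate a probability $\mathbb Q_B$, equivalent to $\bar{\mathbb P}$, so that:*

*(a) for all $j$ and $i\le m$, under $\mathbb Q_B(\cdot\mid j)$ the conditional law of $Y_i$ given $\mathfrak G_{i-1}$ is $\mathbb G(\cdot\mid X_i)$ on $\{X_i\in B\}$;*

*(b) if $B_1,\dots,B_N$ are disjoint, then $\sum_l\mathrm{KL}(\bar{\mathbb P}\,\|\,\mathbb Q_{B_l})\le\log|\mathcal J|$.*

**Proof.** Put $p_i(j)=\mathbb E(w(j)\mid\mathcal F_i)$ and $q_i(j)=\mathbb E(w(j)\mid\mathfrak G_{i-1})$. These are probability vectors with entries at least $\varepsilon/|\mathcal J|$, and

$$w=p_0\prod_{i=1}^m\frac{q_i}{p_{i-1}}\cdot\frac{p_i}{q_i}.$$

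Define $\mathbb Q_B$ by the density

$$w_B=p_0\prod_{i=1}^m\frac{q_i}{p_{i-1}}\Big(\frac{p_i}{q_i}\Big)^{\mathbb 1\{X_i\notin B\}}.$$

For each $j$, the partial products form a positive martingale along $\mathcal F_0\subset\mathfrak G_0\subset\mathcal F_1\subset\cdots\subset\mathcal F_m$. Hence $\mathbb Q_B$ is a probability. On $\{X_i\in B\}$ the factor leading from $\mathfrak G_{i-1}$ to $\mathcal F_i$ equals one, so Bayes' formula and (A4) give (a).

Conditioning each term on $\mathcal F_i$ yields

$$\mathrm{KL}(\bar{\mathbb P}\,\|\,\mathbb Q_B)=\sum_{i=1}^m\mathbb E\big[\mathbb 1_{\{X_i\in B\}}\mathrm{KL}(p_i\|q_i)\big].$$

Relative entropies are nonnegative, so the sum in (b) is at most

$$\sum_{i=1}^m\mathbb E\big[\mathrm{KL}(p_i\|q_i)+\mathrm{KL}(q_i\|p_{i-1})\big]=\mathbb E\sum_jw(j)\log\frac{w(j)}{p_0(j)}.$$

Since $w\le1$, this is at most $-\mathbb E\sum_jp_0(j)\log p_0(j)\le\log|\mathcal J|$. □

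**Lemma 3.** *Let $x\in S$, $n\le m$ and $B\supset B(x,h_n)$. Take $\delta$ from Lemma 1 with $P=\mathbb G(\cdot\mid x)$. Suppose that a deterministic function $v:\mathcal J\to(0,\infty)$ satisfies, with probability at least $1-\varepsilon$,*

$$|\log(V_n(x)/v(J))|\le\delta,\qquad v(J)\ge\delta^{-2},\qquad v(J)\,\omega_x(h_n)^2\le\delta.\tag{4}$$

*Then $D_n(x)\le3\varepsilon+\sqrt{2\,\mathrm{KL}(\bar{\mathbb P}\,\|\,\mathbb Q_B)}$.*

**Proof.** Let $F\subset\Omega\times\mathcal J$ be the event that (4) fails with the second coordinate in place of $J$. Then $\bar{\mathbb P}(F)\le2\varepsilon$. Let $t$ be the total variation distance between $\bar{\mathbb P}$ and $\mathbb Q_B$.

Fix $g$. The measures $\mathbb P$ and $\mathbb Q_B(\cdot\mid j)$ on $\Omega$ are equivalent, so $g(\nu_n(\cdot,x))$ has the same minimal measurable majorant $g^*\in[0,1]$ under all of them. By Lemma 2(a), $(\Delta_i,Y_i)_{i\le n}$ is an $\omega_x(h_n)$-array under $\mathbb Q_B(\cdot\mid j)$, with $\mathcal H_i=\mathfrak G_i$. Lemma 1 gives

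$$\big|\mathbb E_{\mathbb Q_B}(g^*\mid j)-\mathbb Eg(\mathbb B_x)\big|\le\varepsilon+\mathbb Q_B(F\mid j).$$

This also holds when $v(j)$ violates one of the last two inequalities in (4), since then $\mathbb Q_B(F\mid j)=1$.

Averaging over $j$ gives the bound $3\varepsilon+t$. Replacing $\mathbb E_{\mathbb Q_B}g^*$ by $\mathbb E_{\bar{\mathbb P}}g^*=\mathbb Eg^*$ costs another $t$. Pinsker's inequality, $2t^2\le\mathrm{KL}(\bar{\mathbb P}\,\|\,\mathbb Q_B)$, completes the proof. □

We next find a label that serves many points at once. Fix a countable dense set $Z\subset\mathcal E$.

**Lemma 4.** *Let $x\in S$, $\varepsilon,\delta\in(0,1)$ and $\eta=\delta/4$. There are $z\in Z$ and a rational $r>0$ such that, for every large $n$, the label*

$$J_n=\big\lfloor\eta^{-1}\log^+\Lambda_n(z,r)\big\rfloor$$

*satisfies (4) with probability at least $1-\varepsilon$, for some deterministic function $v=v_{n,x}$.*

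**Proof.** Write $T_n=T_n(x)$. Choose $r_0$ so that the event $\Omega_n$ in (A1), with $r=r_0$, has probability at least $1-\varepsilon/2$ for large $n$.

The monotone function $\phi_x$ has a continuity point in $(0,r_0)$. Hence there are $0<r_1<r_2<r_0$ with $\phi_x(r_2)\le e^\eta\phi_x(r_1)$. Choose $z\in Z$ and a rational $r$ with $B(x,r_1)\subset B(z,r)\subset B(x,r_2)$. On $\Omega_n$,

$$e^{-\eta}\le\frac{\Lambda_n(z,r)}{\phi_x(r_1)T_n}\le e^{2\eta}.$$

By (A2), $T_n\to\infty$ in probability. Thus, on $\Omega_n$ and outside an event of vanishing probability, $\Lambda_n(z,r)\ge1$ and

$$\big|\eta J_n-\log(\phi_x(r_1)T_n)\big|\le2\eta.\tag{5}$$

Let $\lambda$ be the probability on $(0,1]$ with $\lambda([s,1])=K^2(s)$. Put $\kappa_n=\int\phi_x(h_ns)\,\lambda(ds)$, so that $K^2(1)\phi_x(h_n)\le\kappa_n\le\phi_x(h_n)$. The compensator of $V_n(x)$ is

$$U_n=\sum_{i=1}^n\mathbb E(\Delta_i^2\mid\mathcal F_{i-1})=\int\Lambda_n(x,h_ns)\,\lambda(ds).$$

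Once $h_n\le r_0$, we therefore have on $\Omega_n$

$$|\log(U_n/(\kappa_nT_n))|\le\eta.\tag{6}$$

Since $\Delta_i^2\in[0,1]$, convexity and successive conditioning give $\mathbb E\exp(tV_n(x)-(e^t-1)U_n)\le1$ for all real $t$. Markov's inequality with $t=\pm\eta$ then gives a constant $c_\eta>0$ such that

$$\mathbb P\big(|\log(V_n(x)/U_n)|>\eta,\ U_n\ge a\big)\le2e^{-c_\eta a}\qquad(a>0).\tag{7}$$

Set $v(j)=\kappa_ne^{\eta j}/\phi_x(r_1)$. By (5)–(7) and (A2), the first inequality in (4) holds on $\Omega_n$ outside an event of vanishing probability. By (5), $v(J_n)$ is then within constant factors of $T_n\phi_x(h_n)$, so (A2) gives the other two. □

**Proof of Theorem 1.** We use the threshold $4\varepsilon$ in place of $\varepsilon$, with $\varepsilon<1$. Attach to each $x\in S$:

- the number $\delta$ of Lemma 1;
- the pair $(z,r)$ of Lemma 4;
- an integer $n_0\ge3$ from which Lemma 4 applies and $h_n(x)\le b_n$.

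There are countably many quadruples $(\delta,z,r,n_0)$, and they partition $S$ into classes. Let $S_k$ be the union of the first $k$ classes. It suffices to treat one class. All its points share the same sequence $(J_n)$, which is nondecreasing in $n$.

Let $n\ge n_0$. Suppose that $x_1,\dots,x_N$ belong to the class, have mutual distances greater than $2b_n$, and satisfy $D_{n_l}(x_l)>4\varepsilon$, where $n\le n_1\le\dots\le n_N\le n^2$. Take

$$m=n^2,\qquad J=(J_{n_1},\dots,J_{n_N}),\qquad B_l=B(x_l,b_n).$$

Lemma 3 applies at $x_l$ with sample size $n_l$, the function $v$ depending only on the $l$th coordinate of $J$. It gives $\mathrm{KL}(\bar{\mathbb P}\,\|\,\mathbb Q_{B_l})>\varepsilon^2/2$. The balls $B_l$ are disjoint, so Lemma 2(b) yields

$$N\varepsilon^2/2\le\log|\mathcal J|.\tag{8}$$

Since $\Lambda_{n_l}(z,r)\le n^2$, the coordinates of $J$ lie in $\{0,\dots,R\}$ with $R=\lfloor2\eta^{-1}\log n\rfloor$.

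For (i), all the $n_l$ equal $n$. We may take $|\mathcal J|=R+1$, and (8) gives $N=O(\log\log n)$.

For (ii), let $\mathcal J$ be the set of nondecreasing sequences of length $N$ in $\{0,\dots,R\}$. Then

$$|\mathcal J|=\binom{N+R}{R}\le\big(e(1+N/R)\big)^R.$$

By (8), the ratio $y=N/R$ satisfies $\varepsilon^2y/2\le1+\log(1+y)$. Hence $y$ is bounded and $N=O(\log n)$.

In both cases, the balls of radius $2b_n$ around a maximal family $x_1,\dots,x_N$ form the required cover. □

**Proof of Theorem 2.** For (i), choose increasing Borel hulls $\tilde S_k$ of the sets $S_k$ with respect to $\pi$, and let $\tilde S$ be their union. With $\pi^*$ denoting outer measure, for large $n$,

$$\pi(E_n)\le\pi(\tilde S\setminus\tilde S_k)+\pi^*(E_n\cap S_k)\le\pi(\tilde S\setminus\tilde S_k)+c_k\bar\pi(2b_n)\log\log n.$$

Let $n\to\infty$ and then $k\to\infty$.

For (ii) and (iii), put $m_l=2^{2^l}$, so that $m_{l+1}=m_l^2$. For every nondecreasing $\psi\ge0$,

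$$\psi(2b_{m_l})\log m_l\le2\sum_{m_{l-1}\le n<m_l}\frac{\psi(2b_n)}{n}.$$

The set $\mathcal X$ is a countable union of sets $\{x\in S_k:D_n(x)>\varepsilon\text{ infinitely often}\}$. For every large $l_0$, such a set is covered by the balls of Theorem 1(ii) at the times $m_l$, $l\ge l_0$. If $\sum\psi(2b_n)/n<\infty$, the sum of $\psi$ over their radii tends to zero as $l_0\to\infty$. Take $\psi=\bar\pi$ for (ii) and $\psi(u)=u^s$ for (iii). □

**Proof of Theorem 3.** Let the $\zeta_i$ be independent with law $\mu$ and independent of the signs $Y_i$. Let $\mathcal F_i=\sigma(\zeta_l,Y_l:l\le i)$. For predictable switches $e_i\in\{0,1\}$, set $X_i=\zeta_i$ if $e_i=1$ and $X_i=\partial$ otherwise.

For $x\in\mathcal E_0$ and small $u$, we have $\Lambda_n(x,u)=T_n\,\mu(B(x,u))$ with $T_n=\sum_{i\le n}e_i$. Moreover $\omega_x=0$. All the hypotheses therefore hold on $\mathcal E_0$ as soon as $T_n\phi(h_n)\to\infty$.

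The variable $\nu_n(\{1\},x)$ has the sign of $\Sigma_n=\sum_{i\le n}\Delta_iY_i$. By testing against a ramp function, a positive lower bound on $\mathbb P(\Sigma_n>0)-\frac12$ gives one on $D_n(x)$. Write $\Delta=K(d_{\mathcal E}(x,\zeta_1)/h_n)$. Then

$$\mathbb E\Delta\ge K(1)\,\mu(B(x,h_n)),\qquad\mathbb E\Delta^2\le\mu(B(x,h_n)),$$

and $\operatorname{Var}\Delta\asymp\phi(h_n)$ for large $n$, uniformly on $\mathcal E_0$.

*Part (i).* By monotonicity, there are $c_0>0$ and large integers $m_1<m_2<\cdots$ such that, with $m_0=0$,

$$\phi(h_{2m_k})\log\log m_k\ge c_0,\qquad\log m_k\ge m_{k-1}^3.$$

In the block $(m_{k-1},m_k]$, let $s_t$ be the sum of the first $t$ signs. Let $\tau_k$ be the first $t\ge\log m_k$ with $s_t\ge\sqrt{t\log\log m_k}$, or the length of the block if there is none. Set $e_i=1$ at the first $\tau_k$ times of the block, and $e_i=0$ at the others.

Let $n$ lie in this block. If $n>m_{k-1}+\tau_k$, then $T_n\phi(h_n)\ge c_0\log m_k/\log\log m_k$. If $n\le2m_{k-1}$, the same bound holds with $k-1$ in place of $k$. Otherwise $T_n\ge n/2$. Thus $T_n\phi(h_n)\to\infty$.

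The Darling–Erdős theorem [3] implies that $\max_{t\le m}s_t/\sqrt{2t\log\log m}\to1$ in probability. Applied at $m=m_k-m_{k-1}$ and at $m=\lfloor\log m_k\rfloor$, it shows that the boundary is reached with probability tending to one.

On that event, take $n=m_k$ and condition on all the signs. Earlier blocks contribute at most $m_{k-1}$ to $|\Sigma_n|$. The current block contributes a sum of independent variables bounded by one, with mean $s_{\tau_k}\mathbb E\Delta$ and variance $\tau_k\operatorname{Var}\Delta$. This variance is at least a constant times $\log m_k/\log\log m_k$, so it is of larger order than $m_{k-1}^2$. The ratio of mean to standard deviation is at least $K(1)\sqrt{c_0/c}$. With $\Phi$ the standard normal distribution function, the Berry–Esseen inequality gives

$$\liminf_k\inf_{x\in\mathcal E_0}\mathbb P(\Sigma_{m_k}>0)\ge\Phi\big(K(1)\sqrt{c_0/c}\big)>\tfrac12.$$

*Parts (ii) and (iii).* Fix points $z_k\in\mathcal E_0$ and an even integer $q\ge4$. Put

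$$n_k=q^k,\qquad O_k=B(z_k,h_{n_k}/2),\qquad\Xi_k=\sum_{n_{k-1}<i\le n_k/2}Y_i\mathbb 1_{\{\zeta_i\in O_k\}}.$$

Set $e_i=\mathbb 1_{\{\Xi_k\le0\}}$ for $n_k/2<i\le n_k$, $k\ge1$, and $e_i=1$ at all other times. Then $T_n\ge n/4$. We claim that, for large $q$, every $x\in\mathcal E_0$ lying in infinitely many $O_k$ is exceptional.

Take $n=n_k$ with $x\in O_k$, so that $O_k\subset B(x,h_n)$. Splitting the sum at $n_{k-1}$ and $n/2$ gives

$$\Sigma_n/(n\mathbb E\Delta^2/2)^{1/2}=W_0+W_1+\mathbb 1_{\{\Xi_k\le0\}}W_2,$$

where $W_2$ is computed from the $\zeta_i$. Here $\mathbb EW_0^2\le2/q$, $\mathbb EW_1^2=1-2/q$ and $\mathbb EW_2^2=1$, and $W_2$ is independent of $(W_1,\Xi_k)$. The correlation of $W_1$ and $\Xi_k$ is at least

$$K(1)\sqrt{\mu(O_k)/\mu(B(x,h_n))}\ge K(1)c^{-3/2}=:\rho_0.$$

Pass to a subsequence along which this correlation tends to some $\rho\ge\rho_0$. Since $n\phi(h_n)\to\infty$, the variables $W_1$, $W_2$ and the standardized $\Xi_k$ have a joint Gaussian limit. The limiting correlation of $W_1+W_2$ and $\Xi_k$ is at most $\rho/\sqrt2$.

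A centred Gaussian pair with correlation $\rho$ lies in the positive quadrant with probability $\frac14+\frac{\arcsin\rho}{2\pi}$. Hence the limit of $W_1+\mathbb 1_{\{\Xi_k\le0\}}W_2$ is positive with probability at least

$$\frac12+\frac{\arcsin\rho-\arcsin(\rho/\sqrt2)}{2\pi}\ge\frac12+\frac{\rho_0}{22}.$$

Its density is bounded by the sum of two normal densities with variances at least $\frac12$ and $\frac32$, hence by one. Also $\mathbb P(|W_0|>q^{-1/3})\le2q^{-1/3}$. Along the subsequence,

$$\liminf\mathbb P(\Sigma_n>0)\ge\tfrac12+\rho_0/22-3q^{-1/3}.$$

This proves the claim, with $q$ depending only on $\rho_0$.

Under the hypothesis of (ii), $\sum_k\phi(h_{n_k})=\infty$. Draw the $z_k$ independently from $\mu$. By (2), the second Borel–Cantelli lemma and Fubini's theorem, some realization puts $\mu$-almost every $x$ in infinitely many $O_k$.

For (iii), let $(z_k)$ visit each point of a countable dense subset of $\mathcal E_0$ infinitely often. The upper limit of the open balls of centre $z_k$ and radius $h_{n_k}/2$ meets $\mathcal E_0$ in the required $G_\delta$ set. □

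**Proof of Theorem 4.** Let $\mathcal E=\{0,1\}^{\mathbb N}$, where two sequences whose longest common prefix has length $l$ are at distance $2^{-l}$. Let $n_1<n_2<\cdots$ be odd primes, chosen below. Take mutually independent signs $Y_i$ $(i\in\mathbb Z)$, uniform variables $\xi_{i,j}$ on $[0,1]$, and phases $\theta_j$ uniform modulo $n_j$.

We define the digits of the $X_i$ by induction on their position $j$. Cut $\mathbb Z$ into blocks of length $n_j$ with phase $\theta_j$. In the first half of a block, the $j$th digit of $X_i$ is $\mathbb 1\{\xi_{i,j}\le\frac12\}$.

For a word $w$ of length $j-1$, let $\Xi_w$ be the sum of the $Y_l$ over the first-half times at which $X_l$ begins with $w1$, minus the corresponding sum for $w0$. In the second half, if $X_i$ begins with $w$, its $j$th digit is $\mathbb 1\{\xi_{i,j}\le\frac34\}$ when $\Xi_w\le0$, and $\mathbb 1\{\xi_{i,j}\le\frac14\}$ otherwise.

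The sequence $(X_i,Y_i)$ is a factor of the product of a Bernoulli shift and the ergodic rotation of $\prod_j\mathbb Z/n_j\mathbb Z$. It is therefore stationary and ergodic. Since $X_i$ uses only earlier signs, (A4) holds for the natural filtration.

Fix $n_1,\dots,n_{j-1}$ and $w$. For the four quarters $I$ of $[0,1]$, consider the sequences

$$Y_i\,\mathbb 1\{X_i\text{ begins with }w,\ \xi_{i,j}\in I\}.$$

They do not involve $n_j$ or $\theta_j$. They are bounded, orthogonal, stationary ergodic martingale differences with a common positive variance. Their partial sum processes converge jointly to independent Brownian motions [7, Theorem 7.1.4].

Let $n_j\to\infty$. By the continuous mapping theorem, the normalized sum of the $Y_i$ over the visits to $w1$ in the window $[1,n_j]$ converges in law. For almost every limiting phase, exactly one block meets the window in both of its halves. Let $\Gamma$ be the standardized limit of $\Xi_w$ for that block.

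Condition on the phase and, if the window starts in a second half, on the rule in force there. The limit then has the law of

$$\alpha\Gamma+\sigma_{\operatorname{sign}\Gamma}\,\Gamma',$$

where $\Gamma,\Gamma'$ are independent standard normal variables. The first half of the block gives $\alpha>0$. The second half gives $0<\sigma_+<\sigma_-$, because $w1$ is visited less often when $\Gamma>0$. This variable is positive with probability

$$\tfrac12+\tfrac12\mathbb E\big[\Phi(\alpha|\Gamma|/\sigma_+)-\Phi(\alpha|\Gamma|/\sigma_-)\big]>\tfrac12.$$

The same argument applies to $w0$. By scaling and symmetry, the unconditional limiting probability is $\frac12+2\varepsilon_0$, with $\varepsilon_0>0$ independent of $j$ and of the word.

Choose $n_j$ so large that the probability of a positive sum exceeds $\frac12+\varepsilon_0$ for all $2^j$ words of length $j$. The two extreme quarters always produce the digits 1 and 0 respectively. By the ergodic theorem we may therefore also require that each word is visited at least $j$ times in $[1,n_j]$ with probability at least $1-1/j$.

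Set $h_n=2^{-j}$ for $n_j\le n<n_{j+1}$, and $h_n=1$ for $n<n_1$. Then $V_n(x)\to\infty$ in probability, while $\mathbb P(\nu_{n_j}(\{1\},x)>0)>\frac12+\varepsilon_0$ for all $j$ and $x$. □

**Proof of Theorem 5.** Use the label $J=(J_n,\hat h_n)$, which has $O(|H_n|\log n)$ possible values.

In Lemma 4, inequality (6) holds on $\Omega_n$ simultaneously for all $h\in H_n$, and each compensator is at least $e^{-\eta}K^2(1)T_n\phi_x(a_n)$. Sum (7) over $H_n$, with $a$ a large multiple of $\log(2|H_n|)$. This gives (4) at the selected bandwidth, with $v$ depending on both coordinates of $J$.

In Lemma 3, compute the process on $\Omega\times\mathcal J$ with the bandwidth recorded in $j$. This bandwidth is deterministic under $\mathbb Q_B(\cdot\mid j)$, where $B=B(x,b_n)$. It differs from $\hat h_n$ with $\bar{\mathbb P}$-probability at most $\varepsilon$, so the lemma holds with $4\varepsilon$ in place of $3\varepsilon$.

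At threshold $5\varepsilon$, inequality (8) now gives $N=O(\log\log n+\log|H_n|)$. The proof of Theorem 2(i) is unchanged. □

**Proof of Corollary 4.1.** Under the null hypothesis, $\mathcal T_n(x)$ is the supremum of the absolute value of

$$\nu_n(C_{s,t},x)-\mathbb G(C_{\infty,t}\mid x)\,\nu_n(C_{s,\infty},x)-\mathbb G_n(C_{s,\infty},x)\,\nu_n(C_{\infty,t},x).$$

The factor in (1) is at least $\sqrt{V_n(x)}$, which tends to infinity in probability by (6), (7) and (A2). Hence $\mathbb G_n(\cdot,x)$ is uniformly consistent. Slutsky's lemma and the continuous mapping theorem give a Gaussian limit. After transformation by the two marginal distribution functions, its covariance is that of $\mathbb W$. □

## 7. Examples

Suppose that, given $\mathcal F_{i-1}$, the covariate $X_i$ has a positive density $f_i$ with respect to a fixed measure $\mu$ that is finite and positive on balls. If

$$|\log f_i(z)-\log f_i(x)|\le L\,d_{\mathcal E}(z,x)\tag{9}$$

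for a constant $L$, then (A1) holds everywhere, with $\phi_x(u)=\mu(B(x,u))$ and $T_n(x)=\sum_{i\le n}f_i(x)$.

**Example 1.** Equip a Hilbert space with the semi-metric given by the first $k$ coordinates $\bar x\in\mathbb R^k$, as in [18, Example 2]. Let $X_i=m_i+\epsilon_i$, where $\epsilon_i$ is independent of $\mathcal F_{i-1}$. Suppose that $\bar\epsilon_i$ has a fixed density $\varphi$ with Lipschitz logarithm, such as a Laplace or Student density. The drift $m_i$ may be any $\mathcal F_{i-1}$-measurable element. This allows unit roots, structural breaks and control based on past responses.

Applying (9) in $\mathbb R^k$ gives (A1) with $T_n(x)=\sum_{i\le n}\varphi(\bar x-\bar m_i)$. For $h_n=n^{-a}$, the invariance principle holds wherever (A2) and (A3) do, except on a set whose projection to $\mathbb R^k$ has Hausdorff dimension zero.

**Example 2.** Let $\mathcal E$ be the space of continuous functions on $[0,1]$ vanishing at zero, with the supremum norm, and let $\mu$ be Wiener measure. Let $X_i=m_i+\epsilon_i$, where $\epsilon_i$ is a Brownian motion independent of $\mathcal F_{i-1}$. The drift is any $\mathcal F_{i-1}$-measurable $C^2$ curve in $\mathcal E$ with $|m_i'(1)|+\int_0^1|m_i''|\le L$. The Cameron–Martin formula gives

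$$\log f_i(z)=m_i'(1)z(1)-\int_0^1m_i''z-\frac12\int_0^1(m_i')^2.$$

Thus (9) holds and $T_n(x)\asymp n$ for each $x$. Assume (A3) and $\omega_x(u)=O(u^\beta)$ for some $\beta>0$. Define $h_n(x)$ by $n\phi_x(h_n)=h_n^{-\beta}$, which gives both limits in (A2).

We use the classical bounds $-\log\phi_0(u)\asymp u^{-2}$, $\bar\mu=\phi_0$, and

$$\phi_x(2u)\ge e^{-\frac12\int_0^1(y')^2}\phi_0(u)\qquad\text{for }y\text{ in the Cameron–Martin space with }\|x-y\|\le u.$$

Almost every $x$ is Hölder of order $1/3$. Linear interpolation at a mesh of order $u^3$ then gives $-\log\phi_x(u)=O(u^{-4})$, so $h_n(x)=O((\log n)^{-1/4})$. Apply Theorem 2(ii) with $\pi=\mu$ and $b_n=k(\log(n+1))^{-1/4}$ for $k=1,2,\dots$. The invariance principle holds at Wiener-almost every curve, whatever the drifts.

For $x$ in the Cameron–Martin space, $h_n(x)=O((\log n)^{-1/2})$. By Theorem 2(iii), the exceptional curves in that infinite-dimensional space form a set of Hausdorff dimension at most two in the supremum norm.
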